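# Biased and f-balanced K-SAT on random graphs at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random K-SAT when a fixed fraction $p<1/2$ of the literals is negated, either independently (biased K-SAT) or variable by variable (f-balanced K-SAT with $f=p$). On random graphs and on regular random graphs, we prove that the SAT-UNSAT transition lies at constraint density $(c(p)+o(1))\,p^{-K}\ln K/K$ as $K\to\infty$, with an explicit constant $c(p)$. The earlier bounds for the biased model differed by a factor exponential in $K$. We also treat unequal prescribed degrees, provided that their ratios are bounded and a fixed positive fraction of the variables has the smallest degree. To leading order, the smallest degree alone then determines the transition. Spreading the degrees in this way raises the threshold, whereas for f-balanced 2-SAT it lowers it. Finally, the threshold of the biased model on a tree is exponentially smaller than its threshold on a regular random graph.

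---

An instance of random K-SAT is an AND of $M$ clauses, each an OR of $K$ random literals on $N$ Boolean variables. When both signs are equally likely, satisfiability is lost at a constraint density $\alpha=M/N$ equal to $2^K\ln2-O(K)$ [1]. The exact threshold was found for large $K$ in [2], and its existence and value for all $K\ge3$ were obtained recently [3, 4].

Much less is known when one sign is preferred. Ramezanpour and Moghimi-Araghi [5] applied the replica and cavity methods to biased K-SAT, in which each literal is negated with probability $p$. The best rigorous bounds that we know for fixed $p<1/2$ are those of Larsson and Markström [6]. Their lower bound is $K^{-2}(2p(1-p))^{1-K}$ and their upper bound has order $p^{-K}\ln K/K$, so even the exponential growth rate was left open.

Sumedha, Krishnamurthy and Sahoo [7] solved the biased model on a tree. They also introduced f-balanced K-SAT, where each variable is negated in a fraction $f$ of its occurrences. For $K=2$ they used a theorem of Cooper, Frieze and Sorkin [8] to locate the transition, for a general distribution of the degree $r$, at
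$$2f(1-f)\langle r^2\rangle=\langle r\rangle. \tag{1}$$
Thus spreading the degrees lowers the threshold of f-balanced 2-SAT.

In this paper we ask which feature of the degree distribution takes the place of $\langle r^2\rangle/\langle r\rangle$ when $K$ is large and $f<1/2$. The answer is the smallest degree. If the degrees have bounded ratios and a fixed positive fraction of them equals $r_{\min}$, the transition is at
$$r_{\min}=(c(f)+o(1))\,f^{-K}\ln K. \tag{2}$$
The reason is that near the transition a solution has only $O(N/K)$ false variables. Each of these contributes an entropy of about $\ln K$, while its effect on the clauses is proportional to its degree. It is therefore best to choose them among the variables of least degree.

Section I defines the models and states the theorem. Sections II and III treat the UNSAT and SAT phases. Section IV compares the result with the tree calculation of [7].

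## I. THE MODEL

Fix $0<p<1/2$ and $W\ge1$. Give the variables weights $w_i\in[1/W,W]$ with $\sum_iw_i=N$. Let $w=\min_iw_i$, and assume that at least $N/W$ variables have weight $w$. Define a probability law on literals by
$$\mu(\bar x_i)=pw_i/N,\qquad \mu(x_i)=(1-p)w_i/N.$$
For another law $\nu$ put $\delta(\nu)=\big(\sum_\ell\mu(\ell)\,|\nu(\ell)/\mu(\ell)-1|^4\big)^{1/4}$. By Hölder's inequality, every set $B$ of literals satisfies
$$|\nu(B)-\mu(B)|\le\delta(\nu)\,\mu(B)^{3/4}. \tag{3}$$

Take $r_\ell$ copies of each literal $\ell$, where $\sum_\ell r_\ell=KM$. The formula $F$ is obtained by placing the copies uniformly at random in the $KM$ slots of the clauses. Write $\hat\mu(\ell)=r_\ell/(KM)$. We call the literal degrees *admissible* if
$$\delta(\hat\mu)\le K^{-3}\qquad\text{and}\qquad\max_\ell r_\ell\le N^{1/11}.$$

Put $b=(1-2p)/p$ and define
$$\psi(s)=-\ln(1-e^{-s}),\qquad \phi(s)=e^{bs}-e^{-s}+\psi(s),$$
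$$c(p)=\max_{s>0}\frac{s}{\phi(s)},\qquad \alpha_*=\frac{c(p)}{w}\,\frac{\ln K}{Kp^K}. \tag{4}$$
Throughout, $\alpha=M/N$ stays bounded as $N\to\infty$, and "whp" means with probability tending to one in this limit.

**Theorem 1.** *For every $0<\epsilon<1$ there is $K_0=K_0(p,W,\epsilon)$ such that, for each fixed $K\ge K_0$ and any admissible literal degrees:*

*(a) if $\alpha\ge(1+\epsilon)\alpha_*$, then $F$ is unsatisfiable whp;*

*(b) if $K^8\le\alpha\le(1-\epsilon)\alpha_*$, then $F$ is satisfiable whp.*

The theorem applies to biased signs, and to f-balanced signs with $f=p$ (the number of negations of each variable being rounded to an integer). It covers two kinds of graph.

* For a random graph, which has Poisson degrees, take $w_i=1$.
* For prescribed degrees $r_i$, take $w_i=r_i/\langle r\rangle$, subject to the assumptions above. This gives Eq. (2). A regular random graph has $w=1$.

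In each case the formula, conditioned on its literal degrees, has the law of $F$. If $\alpha\ge K^8$, the fourth moment of $r_\ell-KM\mu(\ell)$ is $O(\langle r\rangle^2)$, where $\langle r\rangle=K\alpha$. The law of large numbers then gives $\delta(\hat\mu)^4=O(K^{-18})$ whp, and the largest degree is $O(\ln N)$ whp. So the degrees are admissible whp.

In these models the probability that no clause repeats a variable stays bounded away from zero, so repetitions may also be forbidden. For biased K-SAT on a random graph, monotonicity in $M$ removes the condition $\alpha\ge K^8$.

In the proofs, $K$ is large and $N$ is large in terms of $K$. Constants $C$ and those in $O(\cdot)$ depend only on $p,W,\epsilon$. Those in $O_K(\cdot)$ may also depend on $K$. We identify an assignment with its set $S$ of false variables. A clause is *negative* if all its literals are negated, and then it is satisfied exactly when it meets $S$. The energy $E(H)$ of a formula $H$ is the least number of clauses violated by an assignment. We write
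$$\Lambda=\frac{N\ln K}{wK},\qquad\text{so that}\qquad \alpha_*Np^K=c(p)\Lambda.$$

## II. THE UNSAT PHASE

The plain first moment gives the constant $1/(eb)$, which is larger than $c(p)$. It is dominated by formulas with too few negative clauses, so we exclude these first.

Write $Mp^K=\gamma\Lambda$, where $\gamma\ge(1+\epsilon)c(p)$. The negated literals have $\hat\mu$-mass $\hat p=p+O(K^{-3})$. By Azuma's inequality, the number $M_0$ of negative clauses is whp at least $M_*=(1-1/K)Mp^K$.

Fix $S$ and put $s=(K/N)\sum_{i\in S}w_i$. Then $|S|\ln K\le s\Lambda$. Let $\chi$ be the $\hat\mu$-mass of the false literals and $\chi_0$ that of the false negated literals. By Eq. (3),
$$\chi=p(1+bs/K)+O(K^{-3}),\qquad\chi_0=p(1-s/K)+O(K^{-3}).$$

Colour each slot by the sign and truth value of its literal. The colours have the law of independent $\hat\mu$-draws conditioned on their most likely counts, an event of probability at least $(KM+1)^{-4}$. For independent draws, a negative clause is satisfied with probability $h=1-(\chi_0/\hat p)^K$. If $h>0$, then
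$$\mathbb E\big[h^{-M_0}\mathbf 1\{S\text{ is a solution}\}\big]=(1-\chi^K+\chi_0^K)^M.$$
Hence in $F$, including the trivial case $h=0$,
$$\mathbb P(S\text{ is a solution},\ M_0\ge M_*)\le(KM+1)^4\,h^{M_*}e^{-M(\chi^K-\chi_0^K)}=:(KM+1)^4e^{-I\Lambda}.$$

Choose a small constant $s_0>0$ and a large constant $s_1$. There are three cases.

* If $s\le s_0$, then $h\le2s_0$, so $I\ge\frac12c(p)\ln\frac1{2s_0}\ge s+1$.
* If $s\ge s_1$, use $(1+bs/K)^K\ge b^2s^2/4$ and $\chi_0^K\le2p^K$. These give $I\ge\gamma(b^2s^2/5-2)\ge s+1$.
* If $s_0\le s\le s_1$, then $I=\gamma(\phi(s)+O(1/K))\ge s+\epsilon s_0/2$.

Thus $I\ge s+\zeta$ for all $S$, with a constant $\zeta>0$. Since $\sum_SK^{-|S|}\le e^{N/K}$, the sum of the probabilities over $S$ is at most $(KM+1)^4e^{N/K-\zeta\Lambda}$. This tends to zero, which proves Theorem 1(a).

## III. THE SAT PHASE

From now on $s$ is a maximiser in Eq. (4). We put
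$$\gamma=(1-\epsilon/2)c(p),\qquad M_1=\lfloor\gamma\Lambda p^{-K}\rfloor,\qquad n=\lfloor sN/(wK)\rfloor.$$
Let $V$ be the set of variables of weight $w$, and let $\mathcal S$ be the family of its $n$-element subsets. Let $E_{\mathcal S}(H)\ge E(H)$ be the least number of violations over $\mathcal S$. Under any $S\in\mathcal S$ the false literals have $\mu$-mass at most $p(1+bs/K)$.

A *$\mu$-clause* consists of $K$ independent literals of law $\mu$. We first bound the energy for independent $\mu$-clauses, then transfer the bound to prescribed degrees, and finally remove the remaining violations.

### A. Independent clauses

We combine a second moment bound with concentration, as Frieze did for independent sets [9]. We count only solutions whose large subsets all behave typically. This is a version of the flatness condition used for dense subgraphs in [10].

**Lemma 2.** *Let $G$ consist of $M_1$ independent $\mu$-clauses. There is a constant $0<\eta<1/2$ such that*
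$$\mathbb P(E_{\mathcal S}(G)=0)\ge\exp(-O(K^{-\eta}\Lambda)).$$

*Proof.* Condition on there being $M_0=\lfloor M_1p^K\rfloor=\gamma\Lambda+O(1)$ negative clauses. This event has probability $e^{-o(N)}$. The negative clauses and the remaining clauses now form two independent families of independent clauses. For $S,S'\in\mathcal S$ write $k=|S\cap S'|$, $\rho=sk/n$ and $u=s-\rho$.

*The clauses that are not negative.* Such a clause is violated by both $S$ and $S'$ with probability
$$\frac{p^K}{1-p^K}\left[\Big(1+\frac{(b+2)\rho-2s}{K}\Big)^K-\Big(1+\frac{\rho-2s}K\Big)^K\right]+o(1)=p^K\big(A(\rho)+O(1/K)\big),$$
where $A(\rho)=e^{-2s}(e^{(b+2)\rho}-e^\rho)$. The function $A$ is convex, with $A(0)=0$ and $A(s)=e^{bs}-e^{-s}$. A single set violates the clause with probability $O(p^K)$. So the probability that both sets satisfy all these clauses, divided by the square of the probability for one set, is at most
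$$\exp\Big(\gamma\Lambda\Big[\frac kn(e^{bs}-e^{-s})+O(1/K)\Big]\Big). \tag{5}$$

*The negative clauses.* A set $S\in\mathcal S$ meets each of them with probability $q=1-e^{-s}+O(1/K)$. Given that it meets them all, a fixed $k$-element subset of $S$ meets each independently with probability $h_k=(1-(1-wk/N)^K)/q$. We have
$$h_k\le Ck/n,\qquad 1-h_k=a(u)+O(1/K),\qquad a(u):=\frac{e^u-1}{e^s-1}.$$

Let $\xi\in(0,1)$ be a constant, chosen below. Call $S$ *good* if it meets every negative clause, and each subset of $S$ of size $k\ge K^{-\eta}n$ meets at most $(h_k+\xi k/n)M_0$ of them.

By the Chernoff bound, a given subset breaks this condition with conditional probability at most $\exp(-\xi^2M_0k/(Cn))$. Since $M_0/n$ has order $\ln K$, this is at most $K^{-2\eta k}$ for a small enough constant $\eta=\eta(\xi)\le\epsilon/4$. There are at most $(eK^\eta)^k$ subsets of size $k\ge K^{-\eta}n$. Summing over $k$ gives
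$$\mathbb P(S\text{ is good})\ge q^{M_0}/2.$$

Reveal the occurrences of the variables of $S$ in the negative clauses. These determine whether $S$ is good. Given them, each clause that misses $S\cap S'$ meets $S'\setminus S$ independently, with probability at most
$$1-\Big(1-\frac{u}{K-s}\Big)^K\le(1+O(1/K))(1-e^{-u}).$$
If $S$ is good and $k\ge K^{-\eta}n$, there are at least $(a(u)-2\xi k/n)_+M_0$ such clauses. Therefore
$$\frac{\mathbb P(S,S'\text{ are good})}{q^{2M_0}}\le\exp\Big(M_0\big[\psi(s)-(a(u)-2\xi k/n)_+\,\psi(u)+O(1/K)\big]\Big), \tag{6}$$
where the middle term is zero for $u=0$.

We now use the identity
$$(e^u-1)\psi(u)=\sum_{i\ge1}\frac{1-e^{-iu}}{i(i+1)}.$$
Its right side is concave and vanishes at zero, so $a(u)\psi(u)\ge(u/s)\psi(s)$. Also
$$\min\{a(u),2\xi k/n\}\,\psi(u)\le C\sqrt\xi\,k/n,$$
with $C$ independent of $\xi$. For $k\le n/2$ this follows from $\psi(u)\le\psi(s/2)$. For $k>n/2$, bound the minimum by $\sqrt{2\xi a(u)}$ and note that $\sqrt{a(u)}\,\psi(u)$ is bounded on $(0,s]$. Hence the logarithm of the left side of Eq. (6) is at most
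$$M_0\Big[\frac kn\big(\psi(s)+C\sqrt\xi\big)+O(K^{-\eta})\Big]. \tag{7}$$

This bound also holds for $k<K^{-\eta}n$. Indeed, enlarging $S\cap S'$ inside $S$ to size $\lceil K^{-\eta}n\rceil$ shows that it meets $O(K^{-\eta}M_0)$ negative clauses when $S$ is good, and $\psi(u)\ge\psi(s)$.

*Combining the two families.* Since $\gamma\phi(s)=(1-\epsilon/2)s$, we can choose $\xi$ so that $\gamma(\phi(s)+C\sqrt\xi)\le(1-\epsilon/3)s$. Let $Z$ count the good sets that satisfy $G$. Using $n\ln K=(1+o(1))s\Lambda$ in Eqs. (5) and (7), we get
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le4e^{O(K^{-\eta}\Lambda)}\;\mathbb E\,K^{(1-\epsilon/4)|S\cap S'|},$$
where $S,S'$ are independent and uniform in $\mathcal S$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial [11]. So the last factor is at most $\exp(K^{1-\epsilon/4}n^2/|V|)=e^{O(K^{-\eta}\Lambda)}$. The lemma follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

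We next use the following inequality of Boucheron, Lugosi and Massart [12]. Let $X$ be a function of independent coordinates, and let $X^{(i)}$ be its value after coordinate $i$ is resampled. Suppose that the conditional expectation of $\sum_i(X^{(i)}-X)_+^2$, given the original coordinates, is always at most $v_0$. Then $\mathbb P(X\le\mathbb EX-t)\le e^{-t^2/(4v_0)}$ for $t>0$.

Take $X=E_{\mathcal S}(G)$. Resampling a clause raises $X$ by at most one, and only if the new clause is violated by a chosen minimiser. So we may take $v_0=M_1p^Ke^{bs}=O(\Lambda)$. Setting $t=\mathbb EX$ and comparing with Lemma 2 gives
$$\mathbb E\,E_{\mathcal S}(G)=O(K^{-\eta/2}\Lambda). \tag{8}$$

### B. Prescribed literal degrees

Assume now that $K^8\le\alpha\le(1-\epsilon)\alpha_*$.

**Lemma 3.** *Choose $m\ge M/K$ of the $KM$ copies uniformly at random. With probability $1-o(N^{-2})$, uniformly in $m$, their empirical law $\nu$ satisfies $\delta(\nu)\le2K^{-3}$.*

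*Proof.* Let $X=\sum_\ell\mu(\ell)^{-3}(\nu(\ell)-\hat\mu(\ell))^4$. Comparison with the binomial gives
$$\mathbb EX\le\sum_\ell\mu(\ell)^{-3}\Big(\frac{3\hat\mu(\ell)^2}{m^2}+\frac{\hat\mu(\ell)}{m^3}\Big)=O(N^2/m^2)=O(K^{-14}).$$
Exchanging one copy changes $X$ by $O_K(N^{-8/11})$. By Azuma's inequality, the probability that $X>K^{-12}$ is exponentially small in $N^{5/11}$. Finally, $\delta(\nu)\le\delta(\hat\mu)+X^{1/4}$. ∎

Remove the last literal from each of the first $\lceil M/K\rceil$ clauses of $F$. Call the resulting formula $F_0$, and call the removed copies the *reserve*. It suffices to satisfy $F_0$.

Put $T=M_1-M$, so that $T\ge\epsilon M_1/3$. Add $T$ independent $\mu$-clauses to $F_0$ one at a time, and let $F_t$ be the formula after $t$ steps.

**Lemma 4.** $\mathbb E\,E(F_T)\le NK^{-1-\eta/3}$.

*Proof.* We change one clause at a time, as in [13]. Let $H_i$ consist of the first $i$ clauses of $F_0$ and $M_1-i$ independent $\mu$-clauses. Then $H_0$ has the law of $G$, and $H_M$ has the law of $F_T$.

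Couple $H_{i-1}$ and $H_i$ so that they share all but one clause, and condition on the shared part $H$. Let $B$ be the set of literals that are false under every minimiser of $H$ in $\mathcal S$. An additional clause raises $E_{\mathcal S}(H)$ by one if all its literals lie in $B$, and otherwise leaves it unchanged. Note that $\mu(B)\le p(1+bs/K)$.

Clause $i$ of $F_0$ is drawn without replacement from the copies not used in its first $i-1$ clauses. These include the reserve, so Lemma 3 applies to their empirical law $\nu$. Outside an event of probability $o(N^{-2})$ we therefore have $\nu(B)\le\mu(B)+2K^{-3}$.

The conditional mean of $E_{\mathcal S}(H_i)-E_{\mathcal S}(H_{i-1})$ is then at most $\nu(B)^K-\mu(B)^K\le CK^{-2}p^K$ for a full clause, and at most $\nu(B)^{K-1}\le Cp^K$ for a shortened clause. The sum over $i$ is $O(\Lambda/K)$. Adding Eq. (8) proves the lemma. ∎

### C. Removing the last violations

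We adapt the deletion argument for fair signs due to Carenini [3] and OpenAI [14], which is surveyed by Panchenko [15]. From it we take three ideas: replacing short clauses by full ones, testing both values of a deleted variable, and summing the resulting delays over variables.

Two additions are needed here. The reserve keeps the clauses of a deleted variable random even though the degrees are prescribed. Also, Lemma 4 allows a linear number of violations, so the dependence on $K$ matters. We gain the necessary factor of $K$ by counting all the variables in each violated clause.

**Lemma 5.** *There is a constant $\beta_0>0$ such that the following event $\mathcal G$ holds whp.*

*(i) Each variable occurs at most $3N^{1/11}$ times in $F_T$, and at most twice in any clause.*

*(ii) The empirical law of the reserve has $\delta\le2K^{-3}$.*

*(iii) For $1\le j\le\beta_0N/K$, any $j$ clauses of $F_T$ contain more than $Kj/4$ distinct variables.*

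*Proof.* The added clauses whp contribute $O_K(\ln N)$ to each degree. The expected number of clauses containing a variable three times is $O_K(N\cdot N^{-20/11})$. This gives (i), and Lemma 3 gives (ii).

For (iii), put $\beta=Kj/(4N)$. By Eq. (3), the literals of any $\lfloor\beta N\rfloor$ variables have mass at most $C\beta^{3/4}$ under both $\mu$ and $\hat\mu$. Since $eM_1/j\le C^K/\beta$, the probability of failure for a given $j$ is at most
$$(e/\beta)^{Kj/4}\,(C^K/\beta)^j\,(C\beta^{3/4})^{(K-1)j}\le(C'\beta^{1/3})^{Kj}.$$
For small $\beta_0$ this is at most $2^{-j}$, and for each fixed $j$ it tends to zero. Hence its sum over $j$ tends to zero. ∎

Fix a variable $v$, and let $\mu_v$ be $\mu$ conditioned to avoid $v$. Call a law $\nu$ *close* if
$$\nu(B)\le\mu(B)+K^{-2}\mu(B)^{3/4}\qquad\text{for all }B.$$
The law $\mu_v$ is close. A *short $\nu$-clause* consists of $K-3$ independent literals of law $\nu$.

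**Lemma 6.** *There is a constant $C_0$ with the following property. Let $H$ be a formula not containing $v$, let $\nu$ be close, and let $j\ge1$ and $L\ge C_0$ be integers. Obtain $H'$ from $H$ by adding one short $\nu$-clause, and obtain $H''$ from $H$ by adding $L$ independent $\mu_v$-clauses. Then*
$$\mathbb P(E(H')\ge j)\le\mathbb P(E(H'')\ge j)+C_0p^KL^{-2}.$$

*Proof.* Only the case $E(H)=j-1$ needs proof. Let $B$ be the set of literals false under every optimal assignment of $H$. The left side equals $\nu(B)^{K-3}$. This is at most $1/2$, because $\mu(B)\le1-p$. The set $B$ contains no literal of $v$, so $\mu_v(B)\ge\mu(B)$ and
$$\mathbb P(E(H'')\ge j)\ge1-e^{-L\mu(B)^K}\ge\tfrac12\min\{1,L\mu(B)^K\}.$$

Put $y=\mu(B)/p$ and $C_1=ep^{-3}$. Closeness gives $\nu(B)\le p(1+1/K)\max\{y,y^{3/4}\}$. For $K\ge27$ and any $\lambda\ge1$ it follows that
$$\nu(B)^{K-3}\le C_1p^K\max\{y^K,y^{2K/3}\}\le C_1p^K(\lambda y^K+\lambda^{-2}).$$
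Taking $\lambda=L/(2C_1)$ proves the lemma with $C_0=4C_1^3$. ∎

Let $F_t^v$ be $F_t$ without the clauses that contain $v$. For integers $j,\tau\ge1$, let $\mathcal A_v$ be the event that
$$E(F_t)\ge j\quad\text{and}\quad E(F^v_{t+\tau})<j\qquad\text{for some }0\le t\le T-\tau.$$
Let $d_v$ be the larger of $\lceil p^{-K}\rceil$ and the degree of $v$ in $F_T$.

**Lemma 7.** $\mathbb P(\mathcal A_v\cap\mathcal G)\le C\,\mathbb E[d_v^2]\,p^{2K/3}\tau^{-4/3}$.

*Proof.* Condition on the positions and signs of $v$ in $F_T$, and on the clauses of $F_0$ that avoid $v$. This fixes $d=d_v$. The unseen copies of variables other than $v$ form a pool, with empirical law $\nu$.

On $\mathcal G$ the pool differs from the reserve in $O_K(N^{1/11})$ copies, so their laws differ by $O_K(N^{-10/11})$ on every set. A nonempty set has $\mu(B)^{3/4}\ge N^{-3/4}/C$. Thus $\mathcal G$ implies that $\nu$ is close, that $d\le3N^{1/11}$, and that no clause contains $v$ three times. These three properties are determined by the conditioning. We assume them, and make no further use of $\mathcal G$. All probabilities below are conditional.

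The unseen slots of the added clauses are independent with law $\mu_v$. The $O_K(N^{1/11})$ unseen slots of $F_0$ are filled without replacement from the pool, which has at least $N$ copies. The probability of any event is at most twice its probability when they are filled with replacement. We pay this factor and sample with replacement.

*Testing both values of $v$.* Take the clauses of $F_T$ in which $v$ occurs only non-negated, and cut each down to its first $K-3$ slots not occupied by $v$. Call the result $D^+$. Define $D^-$ likewise from the clauses in which $v$ occurs only negated. Setting $v$ false or true shows that
$$E(F_t)\le\min\{E(F_t^v\wedge D^+),\ E(F_t^v\wedge D^-)\}. \tag{9}$$

A *bundle* consists of $d$ short $\nu$-clauses and $d$ short $\mu_v$-clauses, all independent. The families $D^+$ and $D^-$ are independent of each other and of the process $(F_t^v)$, and each can be extended to a bundle.

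Let $\pi_t$ be the probability, given $F_t^v$, that $F_t^v$ together with a fresh bundle has energy at least $j$. Let $t^*$ be the last $t\le T-\tau$ with $E(F^v_{t+\tau})<j$. Put $\pi^*=\pi_{t^*}$, or $\pi^*=0$ if there is no such time. On $\mathcal A_v$, both energies on the right of Eq. (9) are at least $j$ at time $t^*$. Since $t^*$ depends only on the process $(F_t^v)$,
$$\mathbb P(\mathcal A_v)\le\mathbb E[(\pi^*)^2]. \tag{10}$$

*The tail of $\pi^*$.* Fix $0<\theta\le1$, and let $\sigma$ be the first time that $\pi_t\ge\theta$. This is a stopping time. Since $dp^K\ge1$, there is an integer $L\ge C_0$ with
$$L\le C(dp^K/\theta)^{1/2}\qquad\text{and}\qquad 2dC_0p^KL^{-2}\le\theta/2.$$
Apply Lemma 6 to the $2d$ clauses of a bundle in turn. It shows that $F_\sigma^v$ together with a block of $2dL$ fresh $\mu_v$-clauses has energy at least $j$ with probability at least $\theta/2$.

If $\pi^*\ge\theta$, then $\sigma\le T-\tau$ and $E(F^v_{\sigma+\tau})<j$. At least $\tau-d$ of the $\tau$ clauses after time $\sigma$ avoid $v$. They contain at least $\tau/(2dL)-2$ disjoint blocks, and each block, added to $F_\sigma^v$, must leave the energy below $j$. The blocks are independent, so
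$$\mathbb P(\pi^*\ge\theta)\le\exp\Big(1-\frac{\theta\tau}{4dL}\Big)\le\exp\Big(1-\frac{\theta^{3/2}\tau}{Cd^{3/2}p^{K/2}}\Big).$$
Integrating against $2\theta\,d\theta$ bounds Eq. (10) by $Cd^2p^{2K/3}\tau^{-4/3}$. Averaging over the conditioning completes the proof. ∎

*Proof of Theorem 1(b).* Let $J_j$ be the number of times $t\in\{0,\dots,T\}$ with $E(F_t)=j$, where $1\le j\le\beta_0N/K$. If $J_j>\tau$, then $E(F_t)=E(F_{t+\tau})=j$ for some $t$. An optimal assignment of $F_{t+\tau}$ violates $j$ clauses, and $\mathcal A_v$ holds for every variable $v$ in these clauses. On $\mathcal G$ there are more than $Kj/4$ such variables.

Admissibility and $KM_1/N=O(p^{-K}\ln K)$ give $\sum_v\mathbb E[d_v^2]=O(Np^{-2K}\ln^2K)$. By Lemma 7 and Markov's inequality,
$$\mathbb P(J_j>\tau,\ \mathcal G)\le\frac{CN\ln^2K}{Kj}\,(p^K\tau)^{-4/3}.$$
Summing the minimum of this bound and $1$ over $\tau$ gives
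$$\mathbb E[J_j\mathbf 1_{\mathcal G}]\le Cp^{-K}(\ln K)^{3/2}\Big(\frac N{Kj}\Big)^{3/4}.$$

Fix times $t,t'$ with $t'-t\ge T/3$, and let $R\le\beta_0N/K$. If $E(F_t)\ge1$ and $E(F_{t'})\le R$, then $\sum_{1\le j\le R}J_j\ge T/3$. Since $T$ has order $Np^{-K}\ln K/K$, Markov's inequality yields
$$\mathbb P\big(E(F_t)\ge1,\ E(F_{t'})\le R\big)\le C\sqrt{\ln K}\,\Big(\frac{KR}N\Big)^{1/4}+o(1). \tag{11}$$

Exchanging two copies or resampling an added clause changes the energy by at most two. By Azuma's inequality, each $E(F_t)$ is whp within $N^{2/3}$ of its mean. We now apply Eq. (11) twice, with $t_1=\lfloor T/2\rfloor$.

First take $(t,t')=(t_1,T)$ and $R=2NK^{-1-\eta/3}$. By Lemma 4, $E(F_T)\le R$ whp. For large $K$, Eq. (11) then shows that $E(F_{t_1})=0$ with probability at least $1/2$. By concentration, $E(F_{t_1})\le2N^{2/3}$ whp.

Next take $(t,t')=(0,t_1)$ and $R=2N^{2/3}$. The right side of Eq. (11) now tends to zero. Hence $F_0$, and with it $F$, is satisfiable whp. ∎

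## IV. COMPARISON WITH THE TREE

For biased K-SAT on a tree whose variables have degree $d+1$, the recursion of [7] is $Q\mapsto\mathcal R(Q)$. With $z=Q^{K-1}$, it can be written as
$$\mathcal R(Q)=\frac{p+(1-p)X-Y}{1+X-Y},\qquad X=\Big(\frac{1-(1-p)z}{1-pz}\Big)^d,\quad Y=\Big(\frac{1-z}{1-pz}\Big)^d.$$
The tree threshold $d_c$ is the least $d$ for which there is a fixed point in $(0,1)$. Define
$$g(x)=\frac{p+(1-p)e^{-(1-2p)x}-e^{-(1-p)x}}{1+e^{-(1-2p)x}-e^{-(1-p)x}},\qquad Q_*=\sup_{x\ge0}g(x).$$

**Proposition 8.** *For fixed $0<p<1/2$ we have $Q_*>p$, and $d_c^{1/K}\to1/Q_*$ as $K\to\infty$.*

*Proof.* The sign of $g(x)-p$ is that of $(1-2p)e^{px}-(1-p)$, which is positive for large $x$. Also $g(0)=0$ and $g(\infty)=p$. So $Q_*>p$, and the supremum is attained at some $x_*>0$.

From $(1-z)^d\le Y\le X\le1$ we get $\mathcal R(Q)\le1-p$ and $\mathcal R(Q)\le1-Y\le dz$. For $Q\le1-p$ the number $z$ is exponentially small in $K$. Expanding $\ln X$ and $\ln Y$ then gives $\mathcal R(Q)=g(dz)+O(z)$, uniformly in $d$. A positive fixed point therefore satisfies $Q\le Q_*+o(1)$ and $Q\le dQ^{K-1}$. Thus $d_c\ge(Q_*+o(1))^{2-K}$.

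Conversely, fix $0<Q<Q_*$ and take $d=\lceil x_*Q^{1-K}\rceil$. Then $\mathcal R(Q)\to Q_*>Q$, while $\mathcal R(1-p)\le1-p$. For large $K$, continuity gives a fixed point between $Q$ and $1-p$. ∎

By Theorem 1, the regular random graph is still satisfiable at degrees that exceed $d_c$ by the factor $(Q_*/p)^{K+o(K)}$. So the close agreement found in [7] for $K=3$ does not persist at large $K$ for any fixed bias. Table I lists some values.

TABLE I. The threshold constant, the plain first moment constant, and the tree parameter, rounded to three decimals.

| $p$ | $c(p)$ | $1/(eb)$ | $Q_*$ |
|---|---|---|---|
| 0.4 | 0.733 | 0.736 | 0.434 |
| 0.3 | 0.263 | 0.276 | 0.334 |
| 0.2 | 0.107 | 0.123 | 0.225 |

The dependence on the degrees also changes with $K$. Suppose that half the variables have three times the degree of the others. According to Eq. (1), this multiplies the threshold of f-balanced 2-SAT by $4/5$ relative to the regular case. Here $w=1/2$, so for fixed $f<1/2$ Theorem 1 shows that the threshold is instead multiplied by $2+o(1)$ as $K\to\infty$. Poisson fluctuations of the degree are too small to have this effect. The differences between random and regular graphs reported in [7] therefore lie beyond the leading order found here.

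Our result is asymptotic in $K$, and the proof gives neither a useful value of $K_0$ nor an algorithm. The threshold $\alpha_*$ does, however, have the same form as the density $2^K\ln K/K$ reached by Coja-Oghlan's algorithm for fair signs [16]. It would be interesting to know what fraction of $c(p)$ can be reached in polynomial time.
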